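# Layers and Arity of Tests in 4QL: the Exact Threshold for Capturing PTIME

Claude

*Autonomous unpublished manuscript*

ABSTRACT. *The four-valued rule language 4QL captures* PTIME *on ordered databases. Its programs are divided into layers, and a layer may test the truth values of relations from the layers below. We determine which bounds on these tests preserve the capture theorem. Consider ordered, possibly inconsistent databases whose largest relation arity is $r\ge1$, and programs with layers $0,\dots,d$ in which layer $i$ tests only relations of arity at most $j_i$. Programs are evaluated in least well-supported models and must answer 'true' or 'false' on every tuple. We prove that:*

- *these programs express all $q$-ary* PTIME *queries iff some $i$ satisfies $j_i\ge r$, or both $j_i\ge q$ and $j_1+\dots+j_i\ge r+q$*
- *when this condition fails, they miss even a monotone* PTIME *query*
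- *on consistent ordered databases, one layer of unary tests suffices for all $r$ and $q$.*

## 1. Introduction and Preliminaries

The language 4QL of Małuszyński and Szałas [MS10] has two parts. Basic rules derive positive and negative literals and propagate inconsistency. External literals of the form $\ell$ IN $T$, which we call *tests*, ask whether the truth value of $\ell$ belongs to the set $T$. A test may refer only to a lower layer of the program. Tests are the means by which a program closes the world or resolves a contradiction.

Theorem 39 of [MS10] states that 4QL captures PTIME on ordered databases. Its proof translates stratified DATALOG and tests every relation of every stratum. We ask how far this can be reduced. Can a few unary tests replace a test of a large relation? Are tests needed at all for a query whose answer only grows when facts are added?

Let $r\ge1$ be the largest arity of a database relation and $q\ge 0$ the arity of the query. Suppose that layer $i$ tests relations of arity at most $j_i$, and put $s_i=j_1+\dots+j_i$, with $s_0=0$. Relations that are not tested may have any arity and may be passed between layers. The decisive condition is:

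$$\text{for some } i\in\{1,\dots,d\}:\qquad j_i\ge r\quad\text{or}\quad\big(j_i\ge q\ \text{ and }\ s_i\ge r+q\big).\tag{1}$$

For ordered databases and the semantics fixed in Section 3, we show that:

- condition (1) is necessary and sufficient for expressing all $q$-ary PTIME queries with two-valued answers, and also for expressing just the monotone ones (Theorem 18)
- if tuples outside the answer may be marked inconsistent, the exact condition becomes $s_d\ge r$ (Corollary 20)
- if the database is consistent, one layer of unary tests is enough (Theorem 21).

Thus layers can be traded for arity at an exact rate, and keeping the answer free of contradictions has a price of its own. The lower bounds use no complexity-theoretic assumption.

Section 2 reviews earlier work. Sections 3 and 4 give the semantics and the properties of it that we need. Section 5 proves the upper bound. Section 6 simulates layers by monotone circuits, and Section 7 derives the lower bound and the main theorems. Section 8 concludes.

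## 2. Related Work

The capture theorem of [MS10] is restated in [Sza19], where tests are called inspection operators. That paper also notes that disjunction in 4QL behaves nonmonotonically. We know of no earlier lower bound on the arity of tests, or of a trade-off between this arity and the number of layers.

The closest results concern circuits with few negations. Markov [Mar58] showed that $\lceil\log_2(N+1)\rceil$ negations suffice for functions of $N$ variables, and Fischer [Fis75] achieved this with polynomial overhead. Santha and Wilson [SW93] studied the same question in constant depth. Our upper bound borrows from this line of work the idea of finding the weight of the input digit by digit. We also use Berkowitz's observation [Ber82] that the complement of a set of known size can be computed monotonically.

Afrati, Cosmadakis and Yannakakis [ACY95] used monotone circuit lower bounds [Raz85] to separate DATALOG from monotone PTIME. Their argument does not apply directly to 4QL, which is nonmonotonic even without tests. We identify a family of inconsistent databases on which a monotone simulation is possible.

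Jukna [Juk04] gave multi-output monotone functions in P whose polynomial-size circuits need $\log N-O(\log\log N)$ negations. Kardeş [Kar26] obtained such a bound for a single output. Sheshadri [She26] bounds the negations needed for a disjunction of disjoint copies of a hard function, by comparing the inputs of negation gates lexicographically. Our Lemma 16 is a layered form of this argument, and the condition $s_d\ge r$ is the counterpart of these results.

The term $q$ in (1), and the dependence on the order of the layers, require a further argument. We treat the outcomes of tests as a write-once memory, in the sense of Rivest and Shamir [RS82], which can be erased only when a lower layer changes. We then bound the information that this memory can deliver.

## 3. Syntax and Semantics

### 3.1. *Rules and Well-supported Models*

An *interpretation* $I$ is a set of ground literals, where $\neg\neg\ell=\ell$. A literal $\ell$ has value $\mathfrak t$ if $I$ contains $\ell$ but not $\neg\ell$, value $\mathfrak f$ in the opposite case, $\mathfrak i$ if $I$ contains both, and $\mathfrak u$ if it contains neither. The word *true* always means $\mathfrak t$. Conjunction and disjunction are minimum and maximum in the order $\mathfrak f<\mathfrak u<\mathfrak i<\mathfrak t$.

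A ground rule has the form $\ell :\!-\ \beta_1\vee\dots\vee\beta_k$. Each *component* $\beta_h$ is a conjunction of literals, which we also view as a set. A fact has an empty component, of value $\mathfrak t$. Sets of rules are finite and contain at most one rule, $rule(\ell)$, with head $\ell$. An interpretation is a *model* if every rule with body $\mathfrak t$ has head $\mathfrak t$ or $\mathfrak i$, and every rule with body $\mathfrak i$ has head $\mathfrak i$. In particular, a model that contains a component of a rule contains its head.

The following restates Definition 9 of [MS10].

DEFINITION 1. — *A model $M$ is* well-supported *if it has a strict partial order $\prec$ under which every $\ell\in M$ satisfies one of the following:*

- (W1) *$rule(\ell)$ has a true component whose literals all precede $\ell$*
- (W2) *$\ell$ is inconsistent and, for some $h\in\{\ell,\neg\ell\}$, the body of $rule(h)$ is inconsistent and has an inconsistent component whose literals all precede $h$.*

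REMARK 2. — Theorem 15 of [MS10] asserts that the well-supported model is unique. With the definition as printed this fails: the rule $p :\!-\ \neg p$ has the well-supported models $\emptyset$ and $\{p,\neg p\}$, the latter with $\neg p\prec p$. Lemma 5 shows that a least well-supported model always exists, and we use that one. The programs that we construct give correct answers whichever well-supported models are chosen. □

### 3.2. *Databases and Queries*

Fix a finite schema $\sigma$ whose largest arity is $r\ge1$. An *ordered database* over the domain $[n]=\{0,\dots,n-1\}$, $n\ge2$, is any set $D$ of ground $\sigma$-literals. It comes with built-in relations for equality, order, successor, minimum and maximum, given by facts that make each of their atoms true or false. A database is *consistent* if no atom has value $\mathfrak i$ in it.

A $q$-ary *query* $Q$ assigns to each database over $[n]$ a set $Q(D)\subseteq[n]^q$. It is *monotone* if $D\subseteq D'$ implies $Q(D)\subseteq Q(D')$ for databases over the same domain.

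### 3.3. *Layers and Profiles*

A *program* is a finite set of rules with variables, whose relation symbols are assigned to layers $0,\dots,d$. A layer corresponds to the modules with the same value of $\kappa_S$ in Definition 33 of [MS10]. Database and built-in relations lie in layer 0 and do not occur in heads. A rule with head in layer $i$ may use literals from layers at most $i$, and tests $\ell$ IN $T$ with $\ell$ from layers below $i$. We write $\ell=\mathfrak t$ for $\ell$ IN $\{\mathfrak t\}$, and $\ell\ne\mathfrak t$ for $\ell$ IN $\{\mathfrak f,\mathfrak u,\mathfrak i\}$.

DEFINITION 3. — *A program with layers $0,\dots,d$ has* profile *$(j_1,\dots,j_d)$ if every relation tested in layer $i$ has arity at most $j_i$.*

Variables range over $[n]$, and ground instances with the same head are joined by disjunction. Evaluation proceeds layer by layer, starting from $D$ and the built-in facts. In each layer the tests are evaluated in the interpretation obtained so far. Successful tests are removed, components with a failed test are deleted, and rules left without components are dropped. The interpretation so far is added as facts, and a well-supported model is taken. This leaves lower layers unchanged, since a lower literal that is not a fact satisfies neither (W1) nor (W2).

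We call any such evaluation a *run*. By $W(D)$ we denote the result of the run that always takes the least well-supported model.

DEFINITION 4. — *A program* expresses *$Q$ if, for every $D$, the atom $Ans(\bar a)$ has value $\mathfrak t$ in $W(D)$ for $\bar a\in Q(D)$ and value $\mathfrak f$ for all other $\bar a$. It* weakly expresses *$Q$ if $Ans(\bar a)$ is true exactly for $\bar a\in Q(D)$.*

## 4. Properties of Well-supported Models

Fix a set of ground rules without tests. For an interpretation $I$, let $T(I)$ be the least set $T$ that contains $\ell$ whenever $\ell$ is not inconsistent in $I$ and $rule(\ell)$ has a component included in $T$. Define

$$\Psi(I)=\{\ell\mid rule(\ell)\text{ has a component included in }I\}\ \cup\ \{\neg\ell\mid \ell\in I\setminus T(I)\}.\tag{2}$$

The set $T(I)$ shrinks as $I$ grows, so $\Psi$ is monotonic.

LEMMA 5. — *The least fixpoint $W$ of $\Psi$ is the least well-supported model. Its true literals are exactly those in $T(W)$.*

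PROOF — Let $M$ be any well-supported model. Induction on $\prec$, using (W1), shows that its true literals lie in $T(M)$. Hence every $\ell\in M\setminus T(M)$ has $\neg\ell\in M$. As $M$ is a model, $\Psi(M)\subseteq M$, and so $W\subseteq M$.

The first part of (2) gives $T(W)\subseteq W$. Literals of $T(W)$ are not inconsistent, so they are true. The second part of (2) makes all other literals of $W$ inconsistent. If a body has value $\mathfrak t$ or $\mathfrak i$, its head is in $W$. If the value is $\mathfrak i$, no component is true, so the head is outside $T(W)$ and is inconsistent. Thus $W$ is a model.

Order $W$ by listing first $T(W)$, in order of derivation, and then the other literals in order of their appearance in the stages $W_k=\Psi^k(\emptyset)$. Every literal whose rule has a true component then satisfies (W1). Let $\ell\in W_{k+1}\setminus W_k$ be any other literal. It is inconsistent, and there are two cases.

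- It is added by the first part of (2). Then $rule(\ell)$ has a component included in $W_k$. This component and the body are inconsistent, and (W2) holds with $h=\ell$.
- It is added by the second part. Then $h=\neg\ell$ lies in $W_k\setminus T(W_k)$. Since $\ell\notin W_k$, the literal $h$ was added by the first part, and $rule(h)$ has no component included in $T(W_k)\supseteq T(W)$. The previous case applies to $h$ and gives (W2) for $\ell$ too. ■

The next lemma lets us program in DATALOG while disregarding all values other than $\mathfrak t$.

LEMMA 6. — *Let $M$ be any well-supported model.*

1. *If $rule(\ell)$ has a true body, and $rule(\neg\ell)$ is missing or has body $\mathfrak f$ or $\mathfrak u$, then $\ell$ is true.*
2. *Let $H$ be a set of atoms whose negations occur neither as heads nor in the rules for $H$. Call the literals outside $H$ in these rules* inputs*. An atom of $H$ is true iff these rules, read as* DATALOG*, derive it from the true inputs.*
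3. *If, moreover, no input is inconsistent, every atom of $H$ has value $\mathfrak t$ or $\mathfrak u$.*

PROOF — In part 1 we have $\ell\in M$, while $\neg\ell$ satisfies neither (W1) nor (W2). In part 2, true atoms are derivable by induction on $\prec$. Derivable atoms are true by part 1 and induction on the derivation.

For part 3, suppose that $\neg h\in M$ for some $h\in H$. Since $\neg h$ has no rule, it satisfies (W2) through $rule(h)$. So $h$ is inconsistent and its rule contains an inconsistent literal $h'\prec h$. This literal is not an input, hence $h'\in H$ and $\neg h'\in M$. Repeating the step gives an infinite descending chain in a finite order, which is impossible. ■

## 5. Computing Queries with Tests of Small Arity

We use the following classical result ([Pap85]; see [AHV95, Section 15.4]).

THEOREM 7. — *On two-valued ordered databases with successor, minimum and maximum, every* PTIME *query is computed by a* DATALOG *program that may use the input relations and their complements.*

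A four-valued database can be viewed as a two-valued one with two relations for each symbol of $\sigma$. So every PTIME query $Q$ has a DATALOG program $\Delta_Q$ that computes $Q(D)$ from the built-in facts and two inputs: the set of literals present in $D$ and the set of literals absent from $D$.

Let $C=|\sigma|+1$. Identify the ground $\sigma$-atoms with the numbers $0,\dots,N-1$, where $N<Cn^r$. A number below $Cn^j$ is stored in $j$ arguments, holding its last $j$ digits in base $n$, with the leading part kept in the relation name. By Theorem 7 and Lemma 6, polynomial-time conditions on such numbers can be defined in layer 0 with values $\mathfrak t$ and $\mathfrak u$. We therefore use arithmetic in rules freely. Instances with an argument out of range are omitted.

Let $c$ be the number of ground $\sigma$-atoms that are not inconsistent in $D$.

LEMMA 8. — *For every* PTIME *query $Q$ there are rules in layer 0 such that, in every run:*

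- *$Geq(k)$ is true iff $k\le c$*
- *$Cand(c,\bar a)$ is true iff $\bar a\in Q(D)$.*

PROOF — For every ground $\sigma$-literal $\lambda$ take the rules

$$Abs(\lambda).\qquad\qquad \neg Abs(\lambda):\!-\ \lambda.\tag{3}$$

These are instances of finitely many rules with variables. If $\lambda\in D$, then $Abs(\lambda)$ is inconsistent. Otherwise it is true, by Lemma 6(1).

The remaining rules fall under Lemma 6(2). For $\gamma<N$ and $\alpha,k\le N$ put

$$\begin{aligned}
&Ok(\gamma):\!-\ Abs(\gamma)\vee Abs(\neg\gamma).\\
&Cnt(\alpha,0,0).\\
&Cnt(\alpha,\gamma+1,k):\!-\ Cnt(\alpha,\gamma,k)\ \vee\ \big(Cnt(\alpha,\gamma,k-1),\,Ok(\gamma),\,\gamma\ne\alpha\big).\\
&Geq(k):\!-\ Cnt(N,N,k).
\end{aligned}\tag{4}$$

Then $Ok(\gamma)$ is true iff $\gamma$ is not inconsistent. Further, $Cnt(\alpha,N,k)$ is true iff at least $k$ atoms other than $\alpha$ are not inconsistent. This proves the first claim. It also shows, for $\alpha<N$, that $Cnt(\alpha,N,c)$ is true iff $\alpha$ is inconsistent. For $\lambda\in\{\alpha,\neg\alpha\}$ add

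$$Pres(k,\lambda):\!-\ \lambda\vee Cnt(\alpha,N,k).$$

Now $Pres(c,\lambda)$ is true iff $\lambda\in D$. Give every derived relation of $\Delta_Q$ an extra argument $k$, run it on $Pres(k,\cdot)$ and $Abs$, and call its output $Cand$. ■

Tests are needed to find $c$. Suppose that $c_0\le c<c_0+Cn^{\rho}$, where $1\le\rho\le r$ is an integer and $c_0\ge 0$ is computable from $n$ in time polynomial in $n$. The choice $\rho=r$, $c_0=0$ always works. Put

$$g_i=n^{\rho-\min(s_i,\rho)},\qquad \delta_i=\min(s_i,\rho)-\min(s_{i-1},\rho)\le j_i .$$

LEMMA 9. — *There are rules of profile $(j_1,\dots,j_d)$ that define, in each layer $i\ge1$, relations $Low_i$ and $Digit_i$ such that, in every run:*

- *$Low_i$ is true at a single number $c_i$, and $c_i\le c<c_i+g_i$*
- *$Digit_i$ is true at $(c_i-c_{i-1})/g_i$ and unknown elsewhere.*

PROOF — Start with the fact $Low_0(c_0)$. For $h<Cn^{\delta_i}$ and $\varepsilon\in\{0,1\}$, put in layer $i-1$ the rule

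$$Probe_i^{\varepsilon}(h):\!-\ Low_{i-1}(k),\ Geq\big(k+(h+\varepsilon)g_i\big).$$

In layer $i$ put

$$\begin{aligned}
&Digit_i(h):\!-\ Probe_i^0(h)=\mathfrak t,\ Probe_i^1(h)\ne\mathfrak t.\\
&Low_i(k+hg_i):\!-\ Low_{i-1}(k),\ Digit_i(h).
\end{aligned}$$

The tested relations have arity $\delta_i$. Inductively, $0\le c-c_{i-1}<Cg_{i-1}=Cn^{\delta_i}g_i$. Hence both tests succeed for exactly one $h$ in the given range, namely $\lfloor(c-c_{i-1})/g_i\rfloor$. The claims follow by Lemma 6. ■

THEOREM 10. — *If (1) holds, every $q$-ary* PTIME *query is expressed by a program of profile $(j_1,\dots,j_d)$ that gives the correct answer in every run.*

PROOF — Let $i$ witness (1).

*The case $j_i\ge r$.* Layer $i$ obtains the present and absent literals from the tests $\lambda$ IN $\{\mathfrak t,\mathfrak i\}$ and $\lambda$ IN $\{\mathfrak f,\mathfrak u\}$. It runs the DATALOG programs for $Q$ and for its complement, and derives $Ans$ from the first output and $\neg Ans$ from the second. By Lemma 6(3) both outputs take only the values $\mathfrak t$ and $\mathfrak u$. Lemma 6(1) then gives the required value of $Ans$.

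*The case $j_i\ge q$ and $s_i\ge r+q$.* Apply Lemmas 8 and 9 with $\rho=r$ and $c_0=0$. Then $g_i=1$, so $c_i=c$. For $h<Cn^{\delta_i}$ add to layer $i-1$ the rule

$$Try(h,\bar x):\!-\ Low_{i-1}(k),\ Cand(k+h,\bar x).$$

The arity of $Try$ is $\delta_i+q=\max(q,\ r+q-s_{i-1})\le j_i$. So layer $i$ may contain

$$\begin{aligned}
Ans(\bar x)&:\!-\ Digit_i(h),\ Try(h,\bar x)=\mathfrak t.\\
\neg Ans(\bar x)&:\!-\ Digit_i(h),\ Try(h,\bar x)\ne\mathfrak t.
\end{aligned}$$

For the unique $h$ with $Digit_i(h)$ true, $Try(h,\bar a)$ is true iff $\bar a\in Q(D)$. Thus the correct one of the two rules has a true body, and the other is dropped or has an unknown body. Lemma 6(1) completes the proof. ■

## 6. Layers as Monotone Circuits

Fix a program of profile $(j_1,\dots,j_d)$. From now on, constants and polynomials may depend on this program but not on the database.

DEFINITION 11. — *The* view *$V_i(D)$ of layer $i$ is the set of literals in $W(D)$ whose relation is tested in layer $i$. The* rank *of $D$ is $\pi(D)=(|V_1(D)|,\dots,|V_d(D)|)$. Ranks are ordered lexicographically.*

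The view $V_i$ determines the outcomes of all tests in layer $i$. It is a subset of a fixed set of $w_i=O(n^{j_i})$ ground literals.

LEMMA 12. — *Let $D$ and $D'$ have the same domain and the same views. If every literal true in $D$ belongs to $D'$, then every literal true in $W(D)$ belongs to $W(D')$.*

PROOF — The same components survive the tests in both runs. We use induction on layers and, within a layer, on the order $\prec$ of the run for $D$. A true literal that is not an initial fact has, by (W1), a true component consisting of earlier literals. This component is included in $W(D')$ by induction, so the head belongs to $W(D')$. ■

Choose an $r$-ary $R\in\sigma$. For a bit string $x$ indexed by $[n]^r$, let

$$D_x=\{\neg R(\bar a)\mid\bar a\in[n]^r\}\ \cup\ \{R(\bar a)\mid x_{\bar a}=1\}.$$

So $R(\bar a)$ is false if $x_{\bar a}=0$ and inconsistent if $x_{\bar a}=1$. We write $V_i(x)$, $\pi(x)$ and $Q(x)$ for the values at $D_x$, and compare bit strings coordinatewise.

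Every literal true in $D_x$ belongs to every $D_{x'}$. If the program expresses $Q$, Lemma 12, applied in both directions, therefore gives

$$V_i(x)=V_i(x')\text{ for all }i\quad\Longrightarrow\quad Q(x)=Q(x').\tag{5}$$

On these databases all information about the answer must pass through the tests.

A *monotone circuit* is built from input bits, constants, conjunctions and disjunctions. The condition "at least $k$ of the inputs are 1" has a monotone circuit of polynomial size, by the recurrence used for $Cnt$ in (4).

LEMMA 13. — *For every tuple $p=(p_1,\dots,p_d)$ with $0\le p_i\le w_i$ there is a monotone circuit that maps $x$ to sets $U_1(x),\dots,U_d(x)$, where $U_i(x)=V_i(x)$ whenever $\pi(x)$ and $p$ agree in the first $i-1$ coordinates. Its size is bounded by a polynomial in $n$ that does not depend on $p$.*

PROOF — For each ground literal $\ell$ we build two wires. The wire $in(\ell)$ says that $\ell\in W(D_x)$, and $nt(\ell)$ says that $\ell$ is not true there. The wires of layers $0,\dots,i$ will be correct whenever $\pi(x)$ and $p$ agree in the first $i$ coordinates. The set $U_i$ is read from the $in$ wires of layers below $i$.

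For the database, $in(R(\bar a))=nt(\neg R(\bar a))=x_{\bar a}$. All other wires of database and built-in literals are constant.

Suppose that the layers below $i$ have been built. If $i\ge1$ and $U_i=V_i$ has exactly $p_i$ elements, then

$$\lambda\notin V_i\iff|U_i\setminus\{\lambda\}|\ge p_i .$$

The right-hand side is monotone in $U_i$. So we have wires for both membership and non-membership in $V_i$. From them we obtain, for every ground component $\beta$ of layer $i$, a wire $live(\beta)$ saying that all its tests succeed and a wire $dead(\beta)$ saying that one fails. In layer 0 these wires are constant.

It remains to iterate $\Psi$ for the rules of layer $i$. We start from the facts supplied to this layer. They belong to $\Psi(\emptyset)$, so the iteration reaches the least fixpoint, and it never changes the relations given by these facts.

Given wires for the current stage $I$, compute the complement of $T(I)$ as follows. For literals of the supplied relations, let $\nu(\ell)$ be the existing wire $nt(\ell)$. For the other literals start with $\nu(\ell)=1$ and repeat the update

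$$\nu(\ell):=(\ell\in I\wedge\neg\ell\in I)\ \vee\bigwedge_{\beta\text{ in }rule(\ell)}\Big(dead(\beta)\vee\bigvee_{\ell'\in\beta}\nu(\ell')\Big).$$

Here $\ell'$ ranges over the ordinary literals of $\beta$, and an empty conjunction is 1. This is the complement of the iteration defining $T(I)$. By (2), such a literal $\ell$ belongs to $\Psi(I)$ iff

$$\bigvee_{\beta\text{ in }rule(\ell)}\Big(live(\beta)\wedge\bigwedge_{\ell'\in\beta}\ell'\in I\Big)\ \vee\ \big(\neg\ell\in I\wedge\nu(\neg\ell)\big).$$

Membership of the literal $\neg\ell$ in $I$ has its own wire, so both expressions are monotone. Both iterations stabilize within as many steps as there are ground literals, which is polynomial in $n$. By Lemma 5, the final $I$ and its $\nu$ are the required wires $in$ and $nt$. ■

LEMMA 14. —

1. *If $x\le x'$ and their ranks agree in the first $i-1$ coordinates, then $V_i(x)\subseteq V_i(x')$. In particular, $x\le x'$ implies $\pi(x)\le\pi(x')$.*
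2. *The condition $\pi(x)\ge p$ has a monotone circuit of polynomial size, with the bound independent of $p$.*

PROOF — For part 1 use the circuit of Lemma 13 with $p=\pi(x)$. Its output $U_i$ is monotone and is correct on both $x$ and $x'$.

For part 2, accept if $|U_h|\ge p_h$ for all $h$, or if for some $i$ we have $|U_i|>p_i$ and $|U_h|\ge p_h$ for all $h<i$. If $\pi(x)=p$, the circuit accepts. Otherwise let $i$ be the first coordinate where $\pi(x)$ and $p$ differ. Then $U_1,\dots,U_i$ are correct, and the circuit accepts iff $|V_i(x)|>p_i$. ■

## 7. Complexity Issues

### 7.1. *The Lower Bound*

We need Razborov's theorem [Raz85].

THEOREM 15. — *A monotone circuit that decides, from the $m\times m$ adjacency matrix, whether a bipartite graph has a perfect matching has size $m^{\Omega(\log m)}$.*

Put $m=\lfloor n^{1/4}\rfloor$. A *block* is a set of $m^2$ positions of $x$, read as the adjacency matrix of a bipartite graph.

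LEMMA 16. — *For all sufficiently large $n$ the following holds. If $x$ is zero on a block $B$, there are $y,z\ge x$, equal to $x$ outside $B$, such that $B$ has a perfect matching in $y$ but not in $z$, and*

$$\pi(x)\le\pi(y)\le\pi(z).$$

PROOF — Among all ways to fill $B$ with a graph that has a perfect matching, choose one, $y$, of least rank. Take the circuit for "the rank is at least $\pi(y)$" and fix its inputs outside $B$ as in $x$. It is monotone, has size polynomial in $m$, and accepts every graph with a perfect matching. By Theorem 15 it also accepts a graph without one. This graph defines $z$. The first inequality follows from Lemma 14(1). ■

THEOREM 17. — *For all $r\ge1$ and $q\ge0$ there is a monotone $q$-ary* PTIME *query $Q_{r,q}$, depending on one $r$-ary relation, that is expressed by no program whose profile violates (1). This holds already on the databases $D_x$.*

PROOF — If the profile violates (1), then for every $i$,

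$$j_i\le r-1\qquad\text{and}\qquad\min(s_i,\ r+j_i)\le r+q-1.\tag{6}$$

In particular, all the views of a database can be written down in $O(n^{r-1})$ bits.

*The case $q\ge r$.* Let $Q_{r,q}(D)=\{(\bar a,0,\dots,0)\mid R(\bar a)\in D\}$. This query has $2^{n^r}$ different answers on the databases $D_x$. For large $n$ this contradicts (5).

*The case $q<r$.* Put

$$K=m\,n^{r-q-1},\qquad L=Kn^q=m\,n^{r-1}.$$

Read the positive $R$-facts of a database as a string of $n^r$ bits, in lexicographic order. Its first $L$ bits form a *table* $A$ of $K$ sets $A_0,\dots,A_{K-1}\subseteq[n]^q$. The next $Lm^2$ bits form blocks $B_0,\dots,B_{L-1}$. These fit when $m\ge2$, since $m+m^3\le m^4\le n$. For $m<2$ the answer is empty. Otherwise define

$$Q_{r,q}(D)=\bigcup\{A_{b\bmod K}\mid B_b\text{ has a perfect matching}\}.$$

This query is monotone and belongs to PTIME. Suppose that a program satisfying (6) expresses it, and let $n$ be large. We show that every table can be encoded in fewer than $L$ bits.

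*Step 1: a sequence of databases that reads the table.* Fix $A$. Let $z_0$ contain $A$ and be zero elsewhere. For $b=0,\dots,L-1$, apply Lemma 16 to $z_b$ and $B_b$, and call the results $y_b$ and $z_{b+1}$. Then

$$z_b\le y_b,\qquad z_b\le z_{b+1},\qquad\pi(z_b)\le\pi(y_b)\le\pi(z_{b+1}).\tag{7}$$

In $y_b$ the only block with a perfect matching is $B_b$. Hence

$$Q_{r,q}(y_b)=A_{b\bmod K}.\tag{8}$$

*Step 2: the views change little.* With $\triangle$ denoting symmetric difference, define the cost of step $b$ in layer $i$ as

$$\mu_i(b)=|V_i(z_b)\,\triangle\,V_i(y_b)|+|V_i(z_b)\,\triangle\,V_i(z_{b+1})|.$$

We always have $\mu_i(b)\le2w_i$. Since $L\le n^r$, this gives $\sum_b\mu_i(b)=O(n^{r+j_i})$.

For a second bound, call $b$ a *reset* for layer $i$ if $\pi(z_b)$ and $\pi(z_{b+1})$ differ in the first $i-1$ coordinates. This prefix of the rank never decreases, and it has at most $F_i=\prod_{h<i}(w_h+1)$ values. So there are fewer than $F_i$ resets.

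If $b$ is not a reset, (7) forces $\pi(y_b)$ to have the same prefix as $\pi(z_b)$ and $\pi(z_{b+1})$, and gives $|V_i(y_b)|\le|V_i(z_{b+1})|$. By Lemma 14(1), $V_i(z_b)$ is included in both $V_i(y_b)$ and $V_i(z_{b+1})$. Therefore

$$\mu_i(b)\le2\big(|V_i(z_{b+1})|-|V_i(z_b)|\big).$$

Over a maximal interval of steps without resets, these bounds sum to at most $2w_i$. There are at most $F_i$ such intervals. Adding the resets, we obtain $\sum_b\mu_i(b)\le4F_iw_i=O(n^{s_i})$.

For each layer we take the better of the two bounds. By (6),

$$\sum_{i=1}^d\ \sum_{b<L}\mu_i(b)=O(n^{r+q-1}).$$

*Step 3: encoding the table.* Divide the $L$ steps into $n^q$ consecutive rounds of $K$ steps. Some round has total cost $O(n^{r-1})$. For this round record:

- the views of its first string $z_b$
- every element of every symmetric difference counted in its cost, together with its layer, the position of the step in the round, and a bit saying which of the two differences it belongs to.

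The first item takes $O(n^{r-1})$ bits. The second has $O(n^{r-1})$ entries of $O(\log n)$ bits each. The constants do not depend on $A$.

The record determines the views of $y_b$ for all $K$ steps of the round. By (5), these views determine the answers $Q_{r,q}(y_b)$, through a function that depends only on the program and on $n$. By (8), the answers are $A_0,\dots,A_{K-1}$, in this order.

Different tables therefore have different records. There are $2^L$ tables, so

$$m\,n^{r-1}=L=O(n^{r-1}\log n).$$

This is false for large $n$, since $m=\lfloor n^{1/4}\rfloor$. ■

The same proof applies if non-answers may have value $\mathfrak u$ as well as $\mathfrak f$, because (5) still holds. It also allows arbitrary built-in relations depending only on $n$, since they enter Lemma 13 as constants.

### 7.2. *Profiles that Capture PTIME*

Theorems 10 and 17 together give the main result.

THEOREM 18. — *Let $\sigma$ have largest arity $r\ge1$, and let $q\ge0$. On ordered, possibly inconsistent $\sigma$-databases, the following are equivalent:*

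- *programs of profile $(j_1,\dots,j_d)$ express all $q$-ary* PTIME *queries*
- *they express all monotone $q$-ary* PTIME *queries*
- *condition (1) holds.*

EXAMPLE 19. — Suppose that all tests have arity at most $j<r$. If $j\ge\max(q,1)$, the least sufficient number of layers above layer 0 is $\lceil(r+q)/j\rceil$. Otherwise no number of layers suffices. On graphs, for instance, unary tests need two such layers for Boolean queries and three for unary queries, and they cannot express all binary queries.

The order of the layers matters. For $r=3$ and $q=2$, the profile $(1,2,2)$ captures PTIME, while $(2,2,1)$ misses a monotone query. □

The next result separates the two terms of $r+q$. The term $q$ comes from requiring a consistent answer, and the term $r$ from the number of contradictions that the database may contain.

COROLLARY 20. — *On ordered $\sigma$-databases, programs of profile $(j_1,\dots,j_d)$:*

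1. *weakly express all $q$-ary* PTIME *queries iff $s_d\ge r$*
2. *express all Boolean* PTIME *queries on the databases with at most $n^\rho$ inconsistent atoms, where $1\le\rho\le r$ is an integer, iff $s_d\ge\rho$.*

PROOF — For part 1, if $s_d\ge r$, use Lemmas 8 and 9 and the rule

$$Ans(\bar x):\!-\ Low_d(k),\ Cand(k,\bar x).$$

If $s_d<r$, consider the query that returns $[n]^q$ when $Q_{r,0}$ holds and $\emptyset$ otherwise. Suppose that it is weakly expressed. Add the rule $Some:\!-\ Ans(\bar x)$, and a new layer that produces a two-valued answer by testing whether $Some$ is true. The result expresses $Q_{r,0}$ with profile $(j_1,\dots,j_d,0)$, contrary to Theorem 17.

For part 2, if $s_d\ge\rho$, repeat the second case of Theorem 10 with $i=d$ and $q=0$, applying Lemma 9 with this $\rho$ and $c_0=N-n^\rho$. If $s_d<\rho$, use the proof of Theorem 17 with $\rho$ in place of $r$, taking the $n^\rho$ atoms $R(\bar a,0,\dots,0)$, $\bar a\in[n]^\rho$, as the positions of $x$. That proof does not depend on the other atoms of the schema. ■

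### 7.3. *Consistent Databases*

On consistent databases the dependence on $r$ disappears, even though atoms may still be unknown.

THEOREM 21. — *On consistent ordered $\sigma$-databases, programs of profile $(j_1,\dots,j_d)$ express all $q$-ary* PTIME *queries iff $d\ge1$ and some $j_i\ge\min(q,1)$.*

PROOF — In a consistent database a literal is present iff it is true. Running $\Delta_Q$ on the database literals and on the relation $Abs$ of (3) therefore weakly expresses any PTIME query in layer 0. If $q=0$, tests of the nullary output give a two-valued answer.

Now let $q\ge1$ and $j_i\ge1$. In layer 0, weakly express the digits of $|D|$ by finitely many unary relations. Layer $i$ tests them and obtains a relation $Size$ that is true at $|D|$ and unknown elsewhere. Repeat the counting in (4) over the database literals, with the literals themselves in place of $Ok$. A literal $\lambda$ is absent iff at least $|D|$ literals other than $\lambda$ are true. With $Size$, this defines the absent literals using no inconsistent input. We finish as in the first case of Theorem 10.

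For the converse, first let $d=0$. Lemma 12, applied to $\emptyset$ and $\{R(0,\dots,0)\}$, shows that the query returning $[n]^q$ when $D$ is empty, and $\emptyset$ otherwise, is not expressible.

Finally, let $q\ge1$ and all $j_i=0$. Consider $Q(D)=\{\bar a\mid R(a_1,\dots,a_1)\notin D\}$ and the databases $E_k=\{R(e,\dots,e)\mid e<k\}$ for $k\le n$. Only a constant number of views is possible, so for large $n$ some $E_k\subsetneq E_{k'}$ have the same views. The atom $Ans(k,\dots,k)$ must be true in $W(E_k)$. By Lemma 12 it belongs to $W(E_{k'})$, where it should be false. ■

## 8. Conclusions

We have determined which profiles of 4QL programs capture PTIME on ordered databases. In summary:

- a test of the whole database can be replaced by tests of smaller arity in several layers, exactly as far as (1) allows
- restricting attention to monotone queries does not relax this condition
- no fixed profile serves all schemas when databases may be inconsistent, while one layer of unary tests serves all schemas when they are consistent.

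Two questions remain open:

- find the exact condition for non-Boolean queries with two-valued answers on databases with at most $n^\rho$ inconsistent atoms, for $1\le\rho<r$
- find the profiles needed by individual natural queries, such as whether the true edges of a graph contain a perfect matching.
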